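# Keeping a faster evader in view with many sensors: the exact exponential rate and the limit of the geometric escape time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection game of Rubio and Ruiz for teams of any size. Identical unit-speed pursuers in $\mathbb R^d$, each with a sensing ball of radius $R$, choose their initial positions and must keep an evader of speed $\mu>1$ detected until time $T$. We give an explicit function $\Lambda(T)$ such that at least $\Lambda(T)^{d-1}$ pursuers are needed in every dimension $d\ge2$, and $\Lambda(T)^{d+o(d)}$ suffice as $d\to\infty$ with $\mu,R,T$ fixed. In this limit the geometric escape time, which solves the two-pursuer game, predicts the best achievable detection time exactly up to $\mu^{d/3}$ pursuers. Beyond that threshold it fails, and an evader whose heading diffuses on the sphere forces a larger team. In fixed dimension, as $T\to\infty$, the required number lies between $T^{(d-1)\lambda-o(1)}$ and $T^{1+(d-1)\lambda+o(1)}$, where $\lambda=(\mu-1)/(\mu+1)$. In the plane, $T^{2\mu/(\mu+1)+o(1)}$ pursuers suffice.

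**Keywords:** pursuit–evasion games; surveillance; multiple pursuers; randomized evasion; viability theory; covering codes

## 1. Introduction

A sensor that is slower than its target soon loses it. A team lasts longer, because some members can wait ahead of the target while others follow it. The basic design question is how many sensors it takes to keep the target in view for a prescribed time.

Rubio and Ruiz [1] solved the game for two identical pursuers in the plane. Its value is a *geometric escape time*: the first time $t$ at which the evader can reach a point farther than $R+t$ from every pursuer's starting position. They leave larger teams open. If their criterion governed large teams, it would be enough to cover the evader's reachable ball by such expanded balls. The team size would then be about $\Lambda_0(T)^d$, where

$$\Lambda_0(T)=\frac{\mu T}{R+T}.$$

We find the true rate and the exact range in which this prediction is right.

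**Main result.** Let $N_d(T)$ be the least number of pursuers that can keep the evader detected until time $T$ from initial positions of their choice. Put

$$B=\frac R{\mu-1},\qquad T_*=\frac R{\mu^{2/3}-1},\qquad \lambda=\frac{\mu-1}{\mu+1},$$

and define

$$
\Lambda(T)=\begin{cases}
1,&T\le B,\\[2pt]
\Lambda_0(T),&B\le T\le T_*,\\[4pt]
\displaystyle\mu^{1/3}\exp\int_{T_*}^T\frac{\big(\mu-\sqrt{1+R/\tau}\big)^2}{\mu^2-(1+R/\tau)^2}\,\frac{d\tau}\tau,&T\ge T_*.
\end{cases}\tag{1}
$$

> *For all $\mu>1$, $R>0$ and $T>0$, we have $N_d(T)\ge\Lambda(T)^{d-1}$ in every dimension $d\ge2$, and $N_d(T)^{1/d}\to\Lambda(T)$ as $d\to\infty$ (Theorems 1 and 2).*

The geometric rate $\Lambda_0$ stays below $\mu$. The true rate leaves it at $T_*$ and grows like $T^\lambda$.

**Related work.** Surveillance–evasion games were introduced by Lewin and Breakwell [2], within the theory of Isaacs [3]. The closest exact results concern two pursuers. They are [1], the fixed-duration game of Pashkov and Terekhov [4], and the partial solution of Braun et al. [5] for an evader with bounded turning rate.

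Large teams have been studied on grids. For the spy game, a superlinear lower bound appears in [6], and bounds for a fractional relaxation in [7]. Gillott [8] considers a robber of speed 2 on $[n]^d$ with the $\ell_\infty$ metric. He shows that covering it at all times takes between $n^{1.357}$ and $n^{1.999}$ cops for $d=2$, and between orders $n^{d/2}$ and $n^{d/2+1}$ in general. The latter bounds are the closest precedent for Theorem 4. They treat the coordinates separately, which Euclidean speed limits do not allow. We know of no earlier exact rate for the Euclidean game.

Several ingredients have precedents. Evading by making one's future position hard to predict goes back to Isaacs [9] and Grenander [10]. Lemma 4 is a random covering argument in the manner of Shannon [11] and Rogers [12]. The motion in Section 7 is a deterministic relative of reflection coupling [13]. Induction on scales, phantom targets and rotating teams are also used in [8].

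**Contributions.**

1. *A lower bound in every dimension.* An explicit random evader, which never observes the pursuers, is within range of any given pursuer at time $T$ with probability at most $\Lambda(T)^{-(d-1)}$.
2. *A team that matches it as $d\to\infty$.* Each member uses only its own label and sampled positions of the evader.
3. *The range of the geometric formula.* For optimally placed teams with $N^{1/d}\to\ell$ as $d\to\infty$, the value and the geometric escape time have the same limit if and only if $\ell\le\mu^{1/3}$ (Theorem 3).
4. *The growth exponent in fixed dimension, to within one.* The upper bound comes from pursuers that mirror the evader's velocity (Theorem 4).

**How the proofs fit together.** The lower bound rests on one supermartingale, whose drift is at most minus a perfect square. For the upper bound we first let a pursuer know the evader's path in advance. We require, however, that it stay in the span of the past path and one extra vector. A viability argument shows that this vector need only be aimed with angular accuracy $\arcsin(1/\Lambda)$. A large team can then try all the possibilities at once.

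**Organization.** Section 2 states the game, and Section 3 collects the algebra behind (1). Sections 4 and 5 construct the evader and the informed pursuer. Section 6 finds the limiting value, and Section 7 treats fixed dimension. Section 8 gives an example, and Section 9 lists open problems.

## 2. Problem formulation

### 2.1. Dynamics and payoff

In $\mathbb R^d$, $d\ge2$, the players move by

$$\dot P_i=u_i,\quad |u_i|\le1\quad(1\le i\le N),\qquad \dot E=\mu e,\quad |e|\le1,$$

with measurable controls. We take $E(0)=0$ unless stated otherwise. The evader is *detected* when $|E-P_i|\le R$ for some $i$. The payoff $t_f$ is the infimum of the times at which it is not detected.

In [1] the speeds are fixed rather than bounded. This does not affect our theorems. The evader of Section 4 always runs at full speed. A unit-speed pursuer can visit the sampled positions of a slower one, one sample late, by overshooting and returning. This costs an arbitrarily small part of $R$, and our upper bounds are continuous in $R$.

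### 2.2. Strategies and value

As in [1], the pursuers have full state information. They use a *nonanticipative* strategy, so their controls on $[0,t]$ depend only on the evader's control on $[0,t]$. The value $V_P$ of an initial state is the supremum over these strategies of the infimum of $t_f$ over evader controls. Thus $N_d(T)$ is the least $N$ for which some initial state has $V_P\ge T$.

A pursuer that starts at the evader and copies its heading secures the time $B$. Hence $N_d(T)=1$ for $T\le B$.

### 2.3. Attainable sensing balls

The geometric escape time of an initial state is

$$U=\inf\{t\ge0:\ \text{some }Q\text{ has }|Q|<\mu t\text{ and }|Q-P_i(0)|\ge R+t\text{ for all }i\}.$$

Running straight to such a point shows that $V_P\le U$, as in [1, Proposition 1]. We write $\overline V(d,N)$ and $\overline U(d,N)$ for the suprema of $V_P$ and $U$ over all placements of $N$ pursuers.

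## 3. The rate function

Put $k_T=\sqrt{1+R/T}$ and $k_*=\mu^{1/3}$. Then $T>B$ means $k_T<\sqrt\mu$, and $T>T_*$ means $k_T<k_*$. For $1<k<\sqrt\mu$ define

$$
\nu=k^2-1,\quad C=\mu^2-k^4,\quad w=\frac{\mu(\mu-k)}C,\quad j=\frac{k^2(\mu-k)^2}C,\quad q=\frac{(\mu-k)(\mu-k^3)}C.
$$

A prime on these functions denotes $d/dk$.

**Lemma 1 (Identities).** *We have*

$$j-q=\nu w,\qquad j-\nu=\frac{(\mu-k^3)^2}C,\qquad k^2q^2=j(j-\nu),\qquad \mu(1-q)=k(1+j),\tag{2}$$

$$\frac qj+\frac k\mu=\frac1{k^2w},\qquad j(2k^2w-j-1)=\nu k^2w^2,\tag{3}$$

$$q'=-\frac{w(4j-\nu)}{\mu-k}<0,\qquad j'=2kw(2w-1).\tag{4}$$

*At $k=k_*$ we have $q=0$, $j=\nu$ and $w=1$.*

*Proof.* Identities (2) and (3) follow by clearing denominators. Two useful intermediate forms are $C(1+j)=\mu(\mu+\mu k^2-2k^3)$ and $C(2k^2w-j-1)=\mu^2\nu$. Differentiation gives

$$-C^2q'=\mu\big[(\mu-k^3)^2+3k^2(\mu-k)^2\big]=\mu C(4j-\nu),\qquad \frac{j'}j=\frac{4\mu^2}{kC}-\frac{2\mu}{k(\mu-k)},$$

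which is (4). The last claim follows by setting $\mu=k^3$. ∎

Substituting $k=\sqrt{1+R/\tau}$ in (1) gives

$$\Lambda(T)=k_*\exp\int_{k_T}^{k_*}\frac{2j}{k\nu}\,dk\qquad(T\ge T_*).\tag{5}$$

The integrand is rational, so $\Lambda$ is elementary. It is continuous, depends on $R$ and $T$ only through $T/R$, and increases strictly on $[B,\infty)$.

For $T>T_*$, the derivatives of $\log\Lambda$ and $\log\Lambda_0$ with respect to $\log T$ are $j/k^2$ and $\nu/k^2$, evaluated at $k_T$. The first exceeds the second by (2), and it equals $\lambda+O(R/T)$. Consequently, for some $c_\mu>0$,

$$\Lambda(T)>\Lambda_0(T)\quad(T>T_*),\qquad \Lambda(T)\sim c_\mu(T/R)^\lambda\quad(T\to\infty).\tag{6}$$

## 4. An evader that does not watch the pursuers

Throughout this section $n=d-1$.

### 4.1. The initial heading

The next proof uses a classical bound on ratios of Bessel functions (compare [14]), which we derive along the way.

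**Lemma 2.** *If $e$ is uniform on the unit sphere, $x\in\mathbb R^d$ and $\ell>0$, then*

$$\mathbb E\exp\Big[-\frac n2\big(|x-\ell e|^2-1\big)\Big]\le\ell^{-n}.$$

*Proof.* Let $m(\xi)=\mathbb E\exp(n\xi e_1)$ and $g=m'/(nm)\in[0,1)$, for $\xi\ge0$. The radial function $m$ satisfies $m''+(n/\xi)m'=n^2m$, so $g'=n(1-g^2-g/\xi)$. Since $\log m$ is convex, $g'\ge0$, and hence $g/(1-g^2)\le\xi$. Therefore

$$\frac d{d\xi}\Big[\xi g+\tfrac12\log(1-g^2)\Big]=g+g'\Big(\xi-\frac g{1-g^2}\Big)\ge g.$$

Integration gives $m^{1/n}\le\sqrt{1-g^2}\exp(\xi g)$.

Take $\xi=\ell|x|$ and put $v=\ell\sqrt{1-g^2}$. Since $|x|^2-2\ell|x|g+\ell^2\ge v^2$, the $n$th root of the expectation is at most $\ell^{-1}v\exp[(1-v^2)/2]\le\ell^{-1}$. ∎

### 4.2. The diffusing heading

**Proposition 1.** *For every $T>B$ there is a continuous random unit heading $e(t)$ with the following property. Every 1-Lipschitz path $P$ that has a deterministic starting point and is adapted to $e$ satisfies*

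$$\mathbb P\big(|P(T)-E(T)|\le R\big)\le\Lambda(T)^{-n}.$$

*Proof.* Write $x=P-E$, and let $e(0)$ be uniform on the sphere.

*Short horizons.* If $T\le T_*$, keep $e$ constant. Detection at time $T$ requires $|x(0)/(R+T)-\Lambda_0(T)e|\le1$. Lemma 2 and Markov's inequality give the claim.

*The heading for long horizons.* Let $T>T_*$. Rescale lengths and times so that $R+T=j(k_T)$, and hence $T=j(k_T)/k_T^2$. Define $k(t)$ by $t=q(k)$ for $0\le t\le t_1:=q(k_T)$. By (4), $k$ decreases smoothly from $k_*$ to $k_T$. Put

$$r=j-q=\nu w,\qquad a=\frac1{\nu r},\qquad c=\frac k\nu,\qquad \theta=-\frac2{k\nu q'}>0.$$

On $[0,t_1]$, let $e$ be the diffusion on the sphere with generator $(\theta/n)\mathcal L$, where $\mathcal L$ is the Laplace–Beltrami operator. After $t_1$, keep $e$ constant. At $k=k_T$ the definitions give

$$R+(T-t_1)=r,\qquad \mu(T-t_1)=kr.\tag{7}$$

In particular $t_1<T$.

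*Three differential identities.* We claim that

$$\dot a=\frac ar+2\theta c^2,\qquad \dot c+(\mu-k)a=\theta c(1+2j),\qquad \frac{\dot r}2=\theta j(1+j)+\frac{k^2+1-2\mu k}{2\nu}.\tag{8}$$

Multiply each equation by $q'=dt/dk$, and use (4) and $\theta q'=-2/(k\nu)$.

After division by $a$, both sides of the first equation become

$$\frac1{\mu-k}-\frac{4k(\mu^2-k^2)}{\nu C}.$$

On the left this uses $a'/a=-4k/\nu+1/(\mu-k)-4k^3/C$ and $\mu^2-k^2=C+k^2\nu$.

The second equation becomes $-(k^2+1)/\nu^2-(4j-\nu)/\nu^2=-(2+4j)/\nu^2$, which is true.

Since $r'=j'-q'$, the third becomes

$$\frac{j'}2=-\frac{2j(1+j)}{k\nu}+\frac{kw(4j-\nu)}\nu=\frac{2j(2k^2w-j-1)}{k\nu}-kw.$$

This holds by (3) and (4).

*The supermartingale.* Put $X=x\cdot e$ and

$$\Psi=\frac a2\big(|x-kre|^2-r^2\big)=\frac a2|x|^2-cX+\frac r2,\qquad J(t)=\int_0^t\theta j\,dt,\qquad Y=\exp[n(J-\Psi)].$$

On the sphere, $\mathcal LX=-nX$ and $|\nabla X|^2=|x|^2-X^2$. With $u=\dot P$, Itô's formula shows that the drift of $Y$, divided by $nY$, is

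$$\theta j-\frac{\dot a}2|x|^2+\dot cX-\frac{\dot r}2+(ce-ax)\cdot(u-\mu e)+\theta\big[c^2(|x|^2-X^2)-cX\big].$$

Since $|u|\le1$,

$$(ce-ax)\cdot u\le\frac\nu2|ce-ax|^2+\frac1{2\nu}=\frac a{2r}|x|^2-kaX+\frac{k^2+1}{2\nu}.$$

Insert this bound and apply (8). The terms in $|x|^2$ cancel, the coefficient of $X$ is $2\theta cj$, and the constant term is $-\theta j^2$. So the displayed drift is at most

$$-\theta\,(cX-j)^2\le0.$$

All coefficients are bounded, so $Y$ is a supermartingale on $[0,t_1]$.

*Conclusion.* At time $0$ we have $ar^2=w=1$ and $k=k_*$, so $\mathbb EY(0)\le k_*^{-n}$ by Lemma 2. By (7), detection at time $T$ forces $|x-kre|\le r$ at time $t_1$, that is, $\Psi(t_1)\le0$. Its probability is therefore at most $k_*^{-n}\exp[-nJ(t_1)]$. By (5), this is $\Lambda(T)^{-n}$. ∎

### 4.3. The theorem

**Theorem 1 (Lower bound).** *For all $d\ge2$, $\mu>1$ and $R,T>0$, we have $N_d(T)\ge\Lambda(T)^{d-1}$.*

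*Proof.* Assume $T>B$, and let $N$ pursuers have $V_P\ge T$. Take $T'<T$ and $R'>R$ with $T'>R'/(\mu-1)$. Fix a strategy that guarantees $t_f>T'$. Let $e$ be the heading of Proposition 1 for $(R',T')$, with path $E$ and rate $\Lambda'$.

A nonanticipative strategy need not be measurable, so we discretize. Sample $e$ at the multiples of $\delta$, round each sample to a finite $\delta$-net of the sphere, and hold it until the next sample. This control takes finitely many forms on $[0,T']$, so the pursuers' responses to it are adapted to $e$.

Let $E_\delta$ be the path of this control. Some pursuer is within $R$ of $E_\delta(T')$, so

$$1\le N(\Lambda')^{-n}+\mathbb P\big(|E_\delta(T')-E(T')|>R'-R\big).$$

The last term tends to zero with $\delta$, because $e$ is continuous. Now let $(R',T')\to(R,T)$. ∎

## 5. A pursuer that knows the path in advance

Fix $T>B$ and write $\Lambda=\Lambda(T)$. Define $\psi_0\in(0,\pi/2)$, $\nu_T$ and $y_0$ by

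$$\sin\psi_0=k_T^2/\mu,\qquad \nu_T=R/T=k_T^2-1,\qquad y_0=\nu_T/\cos\psi_0.$$

### 5.1. The barrier profile

**Lemma 3.** *There is a continuous decreasing function $\sigma:[y_0,\infty)\to(1/\Lambda,1]$, of class $C^1$ on $(y_0,\infty)$, with two properties.*

(i) *Near $y_0$ we have $\sigma=\sin\psi$, where $\psi\le\pi/2$ and $y\sin(\psi-\psi_0)=\nu_T$. In particular $\sigma(y_0)=1$.*

(ii) *For $y>y_0$, the number $p=-y\sigma'(y)/\sigma(y)$ is positive, and*

$$F(\gamma):=\sqrt{p^2+\frac{\gamma^2}{1-\gamma^2}}-\mu(1-p)\gamma+py\ \ge\ 0\qquad\text{whenever }|\gamma|\le\sqrt{1-\sigma(y)^2}.$$

*Proof.* The function $F$ is convex on $(-1,1)$, because its square root is an increasing convex function of the convex function $|\gamma|/\sqrt{1-\gamma^2}$.

*The straight part.* Define $\sigma$ as in (i), with $\psi$ decreasing from $\pi/2$ toward $\psi_0$, and put $\phi=\psi-\psi_0$. Then

$$p=\cot\psi\tan\phi,\qquad \mu(1-p)=\frac{k_T^2}{\sin\psi\cos\phi}.$$

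At the endpoint $\gamma=\cos\psi$, the three terms of $F$ are $\Delta$, $-k_T^2\Delta$ and $\nu_T\Delta$, where $\Delta=\cot\psi/\cos\phi$. So $F(\cos\psi)=0$. Moreover,

$$F'(\cos\psi)=\frac{\cos\phi}{\sin^3\psi}-\frac{k_T^2}{\sin\psi\cos\phi}.$$

This is nonpositive exactly when $\cos\phi\le k_T\sin\psi$, which is equivalent to $\cot^2\psi\le j(k_T)$. Convexity gives (ii) throughout this range.

The inequality $\cot^2\psi_0\le j(k_T)$ is equivalent to $\mu\le k_T^3$, that is, to $T\le T_*$. In that case the straight part covers all $y\ge y_0$. Then $\sigma$ decreases to $\sin\psi_0=1/\Lambda$, and the proof is complete.

*The curved part.* If $T>T_*$, stop the straight part where $\cot^2\psi=j(k_T)$. Continue with the parameter $k\in[k_T,k_*)$, setting

$$\Delta=\sqrt{q^2+j}=\frac{\sqrt{j(1+j)}}k,\qquad y=\frac{\nu\Delta}q,\qquad \sigma=\frac1{\sqrt{1+j}}\exp\Big(-\int_{k_T}^k\frac{2j}{k\nu}\,dk\Big).$$

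The two forms of $\Delta$ agree by (2). Also by (2),

$$y^2=\nu\Big(\frac{j^2}{q^2}-1\Big),\qquad \frac jq=1+\frac{\mu\nu}{\mu-k^3}.$$

Hence $dy/dk>0$, and $y\to\infty$ as $k\to k_*$. By (5), $\sigma\to1/\Lambda$.

We next check that $p=q$. Differentiating $\mu(1-q)=k(1+j)$ gives $-q'=(1-q)\big(1/k+j'/(1+j)\big)$. Therefore

$$
q\,\frac{d\log y}{dk}=\frac{2q}{k\nu}+\frac1k+\frac{j'}{2(1+j)}+\frac{j'}2\Big(\frac qj+\frac k\mu\Big)=\frac{2j}{k\nu}+\frac{j'}{2(1+j)}=-\frac{d\log\sigma}{dk}.
$$

The middle step uses (3), (4) and $j=q+\nu w$.

At the end of the straight part, $\cos\phi=k_T\sin\psi$ and $\sin^2\psi=1/(1+j)$. This gives $\mu(1-p)=k_T(1+j)$ and $py=\nu_T\sqrt{p^2+j}$. So $p$, $y$ and $\sigma$ match at the junction, and $\sigma$ is $C^1$.

Finally take $\gamma=\sqrt{j/(1+j)}$ on the curved part. Then

$$F(\gamma)=\Delta-k^2\Delta+\nu\Delta=0,\qquad F'(\gamma)=\frac{\sqrt j\,(1+j)^{3/2}}\Delta-k(1+j)=0.$$

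By convexity, $F\ge0$ on all of $(-1,1)$. ∎

### 5.2. The informed path

We use Haddad's viability theorem [15; 16, Chapter 3] in the following form. Let $\mathcal K$ be a locally compact subset of a Euclidean space. Let a velocity map on $\mathcal K$ be upper semicontinuous, with nonempty compact convex values. If at each point some admissible velocity lies in the contingent cone of $\mathcal K$, then from each point there is a local solution that stays in $\mathcal K$.

**Proposition 2.** *Let $L$ be a Euclidean space, and let $\eta$ be an additional unit vector orthogonal to it. Let $E:[0,T]\to L$ be a polygonal path of speed exactly $\mu$, with $E(0)=0$, and let $L_t$ be the span of $E([0,t])$. Then $L\oplus\mathbb R\eta$ contains a unit vector $Z$ and a 1-Lipschitz path $P$ such that*

$$Z\cdot\eta\ge1/\Lambda,\qquad P(t)\in\mathbb RZ+L_t\quad(0\le t\le T),\qquad |P(T)-E(T)|\le R.$$

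*Proof.* We construct $x=P-E$. Write $\rho=|x|$, and call $h=x\cdot\eta$ the *height*.

*The last phase.* Define $s_0>0$ by $(R+s_0)\sin\psi_0=\mu s_0$, and put $t_0=T-s_0$. Then

$$(R+s_0)\cos^2\psi_0=R-\nu_Ts_0=\nu_Tt_0.$$

Hence $t_0>0$ and $y_0t_0=(R+s_0)\cos\psi_0$. Set $x(t_0)=y_0t_0\eta$, and on $[t_0,T]$ use the control

$$u=\sin\psi_0\,e-\cos\psi_0\,\eta.\tag{9}$$

At time $T$ the height is $R\cos\psi_0$. The component of $x$ in $L$ has norm at most $(\mu-\sin\psi_0)s_0=R\sin\psi_0$. So $|x(T)|\le R$.

*A set that is viable backward in time.* Let

$$\mathcal K=\{(x,t):\ t>0,\ \rho\ge y_0t,\ h\ge\rho\,\sigma(\rho/t)\}.$$

This set is closed in $\{t>0\}$, contains $(x(t_0),t_0)$, and has $h>0$ throughout. On an interval where $e$ is constant, allow the controls

$$u\in\operatorname{span}(x,e),\qquad |u|\le1,\qquad u\cdot\eta\le0.$$

These sets are compact and convex. They depend upper semicontinuously on $x$, since $x$ and $e$ are linearly independent when $h>0$. We check tangency for the reversed velocity $(\mu e-u,-1)$ at the two kinds of boundary point.

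First suppose $y=\rho/t>y_0$ and $h=\rho\sigma(y)$. Near this point $\mathcal K=\{\Phi\ge0\}$, where $\Phi=\log h-\log\rho-\log\sigma(\rho/t)$ and $\partial_t\Phi=-p/t\ne0$. Write

$$e=\cos\vartheta\,\hat x+\sin\vartheta\,f,\qquad u=u_1\hat x+u_2f,$$

where $\hat x=x/\rho$, the unit vector $f$ is orthogonal to $\hat x$, and $0<\vartheta<\pi$. Since $e\in L$, we have $|\cos\vartheta|\le\sqrt{1-\sigma^2}$ and $f\cdot\eta=-(h/\rho)\cot\vartheta$. In forward time,

$$\rho\dot h/h=u_1-u_2\cot\vartheta,\qquad \dot\rho=u_1-\mu\cos\vartheta,$$

and so

$$-\rho\dot\Phi=-pu_1+u_2\cot\vartheta-\mu(1-p)\cos\vartheta+py.$$

Choose $(u_1,u_2)$ to be the unit vector along $(-p,\cot\vartheta)$. Then $\dot h<0$, so this control is allowed. Lemma 3 gives $-\rho\dot\Phi=F(\cos\vartheta)\ge0$, so the reversed velocity is tangent to $\mathcal K$.

The other boundary points are the vertices $x=y_0t\eta$. There the control (9) is allowed. Running it backward for a time $\epsilon$ gives a height $h=y_0t+\epsilon\cos\psi_0$ and an $L$-component of norm $\xi=\epsilon(\mu-\sin\psi_0)$. These satisfy

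$$h\cos\psi_0-\xi\sin\psi_0=\nu_T(t-\epsilon).$$

By Lemma 3(i), the motion stays in $\mathcal K$ for small $\epsilon$.

*The first phase.* Apply the viability theorem backward from $t_0$, one segment of $E$ at a time. Solutions are Lipschitz and $\mathcal K$ is closed in $\{t>0\}$, so they continue down to $t=0$. In the limit, $h(0)\ge h(t_0)>0$ and $h(0)\ge\rho(0)/\Lambda$. Put $Z=x(0)/\rho(0)$.

On $[0,t_0]$ we have $\dot x\in\operatorname{span}(x,e)$, so the derivative of $x/h$ is a multiple of $e$. Hence $x(t)/h(t)\in x(0)/h(0)+L_t$, which gives $P(t)\in\mathbb RZ+L_t$. At $t=t_0$ it also gives $\eta\in\mathbb RZ+L_{t_0}$. The control (9) therefore preserves the inclusion until time $T$. ∎

## 6. The value for large teams

### 6.1. A set of directions

**Lemma 4.** *Fix an integer $M\ge1$ and numbers $\ell>1$, $\varepsilon>0$. Put $b=\sqrt{1-\ell^{-2}}$. There is a constant $K$ such that, for every $d\ge M+2$, some set $\mathcal C$ of at most $Kd\,\ell^d$ unit vectors in $\mathbb R^d$ has the following property. For all orthonormal $f_1,\dots,f_M$ and all $z\in\mathbb R^M$ with $|z|\le b$, some $Z\in\mathcal C$ satisfies $|(Z\cdot f_l)_{l\le M}-z|\le\varepsilon$.*

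*Proof.* We may assume $\varepsilon\le b$. For uniform $Z$, the vector $v=(Z\cdot f_l)_{l\le M}$ has density proportional to $(1-|v|^2)^{(d-M-2)/2}$ on the unit ball. The set $\{|v|\le b,\ |v-z|\le\varepsilon/3\}$ contains a ball of radius $\varepsilon/6$. Its probability is therefore at least $(\varepsilon/6)^M\ell^{-d}$.

Choose $\varepsilon/3$-nets of the frames, viewed in $\mathbb R^{Md}$, and of the vectors $z$. They can be chosen to give at most $\exp(K_1d)$ pairs, with $K_1$ independent of $d$. If $K$ is large, then with positive probability $\lfloor Kd\,\ell^d\rfloor$ independent uniform vectors serve every pair to accuracy $\varepsilon/3$. The triangle inequality completes the proof. ∎

### 6.2. The exact rate

**Theorem 2 (Exact rate).** *For all $\mu>1$ and $R,T>0$,*

$$\lim_{d\to\infty}N_d(T)^{1/d}=\Lambda(T).$$

*Proof.* By Theorem 1, only the upper bound for $T>B$ remains. Fix $0<R'<R$, and let $\Lambda'>1$ be the rate for $(R',T)$. Choose $M$ so that $\delta=T/M$ satisfies $(\mu+1)\delta<R-R'$. Put $t_i=i\delta$ and $D=R+(\mu+1)T$. A small $\varepsilon>0$ will be fixed below, independently of $d$.

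*The team.* Apply the Gram–Schmidt process to the samples $E(t_1),E(t_2),\dots$. When a sample adds no new direction, choose one by a fixed rule. This gives orthonormal vectors $f_1,\dots,f_M$ such that $f_i$ is known at time $t_i$ and $E(t_i)\in\operatorname{span}(f_1,\dots,f_i)$.

Take $\mathcal C$ from Lemma 4 with $\ell=\Lambda'$. Use one pursuer for each $Z\in\mathcal C$ and each array $(b_{il})_{0\le l\le i<M}$ with entries in $\varepsilon\mathbb Z\cap[-(1+\Lambda')D,(1+\Lambda')D]$. Its waypoints are

$$W_i=b_{i0}Z+\sum_{l=1}^ib_{il}f_l.$$

The pursuer starts at $W_0$. During $[t_i,t_{i+1}]$ it moves toward $W_i$ at unit speed, stopping if it arrives. This rule is nonanticipative. The number of arrays does not depend on $d$, so the team has $O(d\,(\Lambda')^d)$ members.

*An informed path.* Fix an evader path and an index $m<M$. We find a pursuer that detects the evader throughout $[t_m,t_{m+1}]$. For $m=0$ the zero array does so. Let $m\ge1$, and put $L=\operatorname{span}(f_1,\dots,f_M)$.

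Join consecutive samples by segments run at speed exactly $\mu$, overshooting and returning when necessary. If $E(t_{i-1})=E(t_i)$, go out and back along $f_i$. Up to time $t_i$, this polygonal path lies in $\operatorname{span}(f_1,\dots,f_i)$.

Apply Proposition 2 with horizon $t_m$ and radius $R't_m/T$. Their ratio is unchanged, so the rate is again $\Lambda'$. We obtain $\widetilde Z$ and $\widetilde P$ with $|\widetilde P(t_m)-E(t_m)|\le R'$ and

$$\widetilde P(t_i)=\tilde b_{i0}\widetilde Z+\sum_{l=1}^i\tilde b_{il}f_l\qquad(0\le i\le m).$$

Since $|\widetilde P|\le D$ and $\widetilde Z\cdot\eta\ge1/\Lambda'$, we have $|\tilde b_{i0}|\le\Lambda'D$ and $|\tilde b_{il}|\le(1+\Lambda')D$.

*A member that follows it.* Choose $Z\in\mathcal C$ whose projection onto $L$ is within $\varepsilon$ of that of $\widetilde Z$. Identify $\eta$ with a unit vector of $L^\perp\subset\mathbb R^d$ along the remaining component of $Z$. Then $|Z-\widetilde Z|\le\varepsilon+\sqrt{2\varepsilon}$.

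Round the coefficients $\tilde b_{il}$ toward zero to the grid, and fill the later rows with zeros. The resulting pursuer has $|W_i-\widetilde P(t_i)|\le\varepsilon'$ for $i\le m$, where $\varepsilon'\to0$ as $\varepsilon\to0$, uniformly in $d$ and in the path.

Thus $|W_i-W_{i-1}|\le\delta+2\varepsilon'$, and induction gives $|P(t_{i+1})-W_i|\le2i\varepsilon'$. On $[t_m,t_{m+1}]$ it follows that

$$|P-E|\le R'+(\mu+1)\delta+(2M+1)\varepsilon'.$$

For small $\varepsilon$ this is at most $R$. Hence $\limsup N_d(T)^{1/d}\le\Lambda'$, and we let $R'\to R$. ∎

### 6.3. The range of the geometric escape time

For $\ell\ge1$, let $\Lambda^{-1}(\ell)$ be the unique $T\ge B$ with $\Lambda(T)=\ell$.

**Theorem 3 (Limiting value).** *Fix $\mu>1$ and $R>0$. Let $d\to\infty$ with $N^{1/d}\to\ell\in[1,\infty)$. Then*

$$\overline V(d,N)\to\Lambda^{-1}(\ell),\qquad \overline U(d,N)\to\begin{cases}R\ell/(\mu-\ell),&\ell<\mu,\\ \infty,&\ell\ge\mu.\end{cases}$$

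*The two limits are equal if and only if $\ell\le\mu^{1/3}$.*

*Proof.* Both quantities are at least $B$. The first limit then follows from Theorem 2 and the strict monotonicity of $\Lambda$ on $[B,\infty)$.

If $U>T$, then $N$ balls of radius $R+T$ cover an open ball of radius $\mu T$. Comparing volumes gives $N\ge\Lambda_0(T)^d$. This is the required upper bound on $\overline U$.

Conversely, suppose $\max\{1,\Lambda_0(T)\}<\ell'<\ell$. Apply Lemma 4 with $M=1$, the rate $\ell'$, and small $\varepsilon$. It gives a constant $\zeta<1/\Lambda_0(T)$ such that every $Q$ lies within $\zeta|Q|$ of the ray through some $Z\in\mathcal C$. The affine function $R+t-\mu\zeta t$ is positive on $[0,T]$. So $U\ge T$ if we place pursuers on each ray, out to distance $\mu T$, with a small spacing independent of $d$. This uses $O(d\,(\ell')^d)$ pursuers, which is eventually fewer than $N$.

The last claim follows from (1), (6) and $\Lambda(T_*)=\mu^{1/3}$. ∎

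## 7. Fixed dimension

**Theorem 4 (Growth exponent).** *For fixed $d\ge2$, $\mu>1$ and $R>0$,*

$$(d-1)\lambda\le\liminf_{T\to\infty}\frac{\log N_d(T)}{\log T}\le\limsup_{T\to\infty}\frac{\log N_d(T)}{\log T}\le1+(d-1)\lambda.$$

The lower bound follows from Theorem 1 and (6). For the upper bound, fix $\varepsilon\in(0,1)$ and put

$$\beta=\frac{1-\varepsilon}{\mu+\varepsilon},\qquad \kappa=1+(d-1)\frac{1-\beta}{1+\beta}.$$

A *guide* is a path $G$ with $G(0)=0$ and speed at most $\mu+\varepsilon$.

### 7.1. The mirror flow

**Lemma 5.** *For each $D\ge1$ there is a constant $K$ with the following property. Let $\tau\ge1$, and let $m$ be sufficiently large in terms of $\tau$. Then at most $K\tau^\kappa m$ particles, with fixed initial positions and nonanticipative motions of speed at most $1-\varepsilon$, can ensure the following for every guide. At each time $t\le\tau$, every unit ball centered within $D$ of $G(t)$ contains at least $m$ particles.*

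*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and equal to $1$ on $[1,\infty)$. With $x=P-G$, $\rho=|x|$ and $\hat x=x/\rho$, move each particle by

$$\dot P=\beta\big(\dot G-2\chi(\rho)(\dot G\cdot\hat x)\hat x\big).$$

For $\rho\ge1$ this is a scaled mirror image of the guide's velocity. The speed is at most $1-\varepsilon$.

The vector field $v$ that drives $x$ is Lipschitz in $x$, with a constant $K_0$ that is the same for all guides. It satisfies

$$v\cdot\hat x=-(\dot G\cdot\hat x)(1-\beta+2\beta\chi),\qquad \operatorname{div}v=-2\beta(\dot G\cdot\hat x)\Big(\chi'+\frac{(d-1)\chi}\rho\Big).$$

Both expressions contain the factor $\dot G\cdot\hat x$. So $\operatorname{div}(\omega v)=0$ for every guide if the positive radial density $\omega$ solves

$$\frac{\omega'}\omega=-\frac{2\beta\big(\chi'+(d-1)\chi/\rho\big)}{1-\beta+2\beta\chi}.$$

The flow therefore preserves the measure $\omega\,dx$. For $\rho\ge1$, the density is a constant multiple of $\rho^{\kappa-d}$. Normalize it so that every ball of radius $1/2$ centered within $D$ of the origin has measure at least $1$.

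Divide space into cubes of diameter $\frac12\exp(-K_0\tau)$. In each cube that meets the ball of radius $D+1+(\mu+1)\tau$ about the origin, put $m$ times its measure in particles, rounded up. For large $m$ the total is at most $K\tau^\kappa m$.

Now consider a ball of radius $1/2$ centered within $D$ of $G(t)$. Its preimage under the flow has measure at least $1$ and lies in the populated region. The cubes that meet this preimage carry at least $m$ particles. At time $t$, all of them lie in the concentric unit ball. ∎

### 7.2. Induction on scales

*Proof of the upper bound in Theorem 4.* Let $A=\lceil2\mu/\varepsilon\rceil$ and $D=(\mu+1)(A+2)$. For $s\ge R$, let $\mathcal P(s,m)$ be the following statement: from fixed initial positions, $m$ pursuers can detect every evader with $|E(0)|\le\mu s$ throughout $[As,(A+1)s]$. Their strategy may depend on $E(0)$.

A pursuer that starts farther than $Ds$ from the origin cannot detect the evader by time $(A+1)s$. We may thus assume that all start within $Ds$. By scaling, $\mathcal P(s,m)$ implies $\mathcal P(s',m)$ for $R\le s'\le s$.

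*The inductive step.* We claim that there is an integer $K'$ such that, for every integer $H\ge3$ and all $m\ge m_0(H)$,

$$\mathcal P(s,m)\ \Longrightarrow\ \mathcal P\big(Hs,\lceil K'H^\kappa\rceil m\big).\tag{10}$$

Rescale so that $s=1$. For an evader with $|E(0)|\le\mu H$, use the guide

$$G(t)=E(t)-\Big(1-\frac{\varepsilon t}{\mu H}\Big)_+E(0).$$

It coincides with $E$ from time $\mu H/\varepsilon\le AH-A-1$ onward. Take $S=\lceil(A+2)(1+2/\varepsilon)\rceil$ copies of the swarm in Lemma 5, with $\tau=(A+1)H$. Each pursuer rides on its particle when not on duty.

For each integer $i$ with $AH\le i<(A+1)H$, assign the interval $[i,i+1]$ to copy $i\bmod S$. At time $i-A-1$, translate the $m$ initial positions of $\mathcal P(1,m)$ by $E(i-A-1)$. Each translated position has at least $m$ particles within distance $1$. So distinct pursuers can occupy all these positions by time $i-A$.

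At that time the evader is within $\mu$ of $E(i-A-1)$. The detachment plays the strategy of $\mathcal P(1,m)$ and detects the evader on $[i,i+1]$.

Each member is then within $2(A+2)$ of its particle. It rejoins the particle within time $2(A+2)/\varepsilon$, by copying its velocity and adding speed $\varepsilon$ toward it. The copy is thus complete again before its next duty. This proves (10), with $K'$ independent of $H$, $s$ and $m$.

*Conclusion.* Stationary pursuers give $\mathcal P(R,m)$ for all large $m$. Iterating (10) gives $\mathcal P(s,m)$ for every $s\ge R$, with

$$m=O(s^{\kappa'}),\qquad \kappa'=\kappa+\frac{\log(2K')}{\log H}.$$

Cover $[0,AR]$ with stationary pursuers. Cover $[AR,T]$ with one team for each scale $s=(1+1/A)^lR\le T$, where $l=0,1,\dots$. The team sizes are bounded by a geometric series, so $N_d(T)=O(T^{\kappa'})$. Let $H\to\infty$ and then $\varepsilon\to0$. ∎

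**Remark (Permanent surveillance).** Suppose the evader is confined to a compact convex set that contains the origin and has diameter at most $\mu s$. A team for $\mathcal P(s,m)$ can play and return to its initial positions within time $2(A+1)s$. So $2A+2$ such teams, started at intervals $s$, detect the evader at all times after $As$. Projecting the pursuers onto the set increases neither their speeds nor their distances to the evader. Hence $(s/R)^{1+(d-1)\lambda+o(1)}$ pursuers inside the set suffice forever after an initial period.

## 8. Example

Let $\mu=2$. Then $B=R$, $T_*\approx1.70R$ and $\lambda=1/3$. As $d\to\infty$, the geometric escape time gives the best detection time for teams of up to $2^{d/3}$ pursuers. With $2^d$ pursuers, $\overline U$ tends to infinity, whereas $\overline V$ tends to $\Lambda^{-1}(2)\approx7.0R$.

In the plane, $T^{4/3+o(1)}$ pursuers suffice, whereas stationary sensors need order $T^2$. By the remark above, the exponent $4/3$ also suffices for permanent surveillance of a square. This is below the exponent $1.357$ that Gillott [8] proves necessary on the $\ell_\infty$ grid.

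## 9. Conclusions and open problems

The function $\Lambda$ bounds the team size from below in every dimension $d\ge2$, and it is the exact exponential rate as the dimension grows. Two features of the two-pursuer solution persist. The evader needs no information about the pursuers, and up to the horizon $T_*$ a straight run is enough to force the optimal rate. For longer horizons straight runs force only the geometric rate, and a randomly turning heading forces the true one.

Three questions remain open.

1. *The exponent in fixed dimension.* Theorem 4 leaves a gap of one. In the plane its lower bound is weaker than the bound $N_2(T)\ge T/(2B)$ given by a straight run, so only its upper bound is informative there.
2. *The error term.* Can the upper bound of Theorem 2 be improved to $\Lambda(T)^{d-1}$ times a polynomial in $d$ and $T/R$?
3. *Prescribed positions and mixed teams.* Theorem 1 applies to every placement, but our matching teams are identical and choose where to start. We do not determine the value of a prescribed initial state, or the rate for unequal speeds and radii.
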